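\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fl}{Fl}

\title{Convex Relaxations and Statistical Queries\\ in Normed and Nonpositively Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, Guzm\'an and Vempala used statistical query (SQ) algorithms to prove that a Lipschitz convex relaxation of $k$-SAT over an $\ell_1$ or $\ell_2$ ball needs very high dimension to have a gap much larger than $n^{-k/2}$. We ask which property of the ambient space causes this barrier. We determine the exponent of the best gap in every infinite-dimensional Banach space, and the best gap up to constants in $\ell_p^d$ for $p\in[1,2]$ and $d\ge n^{9k}$. In Euclidean space, and in every Hadamard manifold, the barrier holds regardless of the dimension.

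Our main result is that the barrier fails in singular spaces of nonpositive curvature. There 3-SAT has a convex relaxation of polynomial dimension with gap $\Omega(n^{-4/3})$. For parity constraints the optimal gap is $\Theta(1/n)$, compared with $O(2^{-n/2})$ on manifolds, and an exponential advantage remains at every noise rate below $1/2$. In the same spaces, mean estimation is exponentially hard for SQ algorithms although its sample complexity is that of Euclidean space.
\end{abstract}

\section{Introduction}

A statistical query (SQ) algorithm \cite{Kea98} sees its input distribution only through approximate expectations of bounded functions. Feldman, Guzm\'an and Vempala \cite{FGV17} showed that such algorithms can estimate mean vectors and solve stochastic convex programs over $\ell_p$ balls. Since SQ algorithms obey unconditional lower bounds, their work has a consequence that does not mention algorithms at all.

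Suppose that each $k$-clause on $n$ variables is mapped to a $1$-Lipschitz convex function on a convex subset of the unit ball of $\ell_p^d$, where $p\in[1,2]$. The relaxed value of a formula is the minimum of the average of its functions. If satisfiable formulas have value at most $0$ and the formula containing all clauses has value $\eps$, then
\begin{equation}\label{eq:fgv}
d=2^{\tilde\Omega(n\eps^{2/k})}.
\end{equation}
This is proved in \cite[Sections 1.5.1 and 6.1]{FGV17} from the SQ lower bound of Feldman, Perkins and Vempala \cite{FPV18}. We call $\eps$ the \emph{gap} of the relaxation.

The dimension enters \eqref{eq:fgv} because the algorithm spends at least $d$ queries on each gradient. The bound does not tell us whether high dimension helps the relaxation. Nor does it identify the property of the space that matters. A natural candidate is uniform convexity, which underlies the convergence of first-order methods and also makes sense in curved spaces. We therefore ask:
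\begin{quote}
\emph{How large a gap can a convex relaxation have in a given space? Can a space that is as uniformly convex as Euclidean space overcome the SQ barrier?}
\end{quote}

\subsection{Overview of Results}

We consider clauses on $k$ variables ($\SAT_k$), linear equations modulo $2$ on $k$ variables ($\XOR_k$), and linear equations on any nonempty set of variables ($\PAR$). Throughout, $k\ge3$ is fixed, $n$ is large, and implied constants may depend on $k$. We write $\gap_X(\C)$ for the best gap of a relaxation of the constraint family $\C$ in the space $X$; see Definition~\ref{def:relax}.

We study normed spaces and \emph{Hadamard spaces}, also known as complete CAT(0) spaces. The latter are defined by requiring squared distance to be at least as convex as it is in Euclidean space. The Riemannian ones are called \emph{Hadamard manifolds}. They include Euclidean space, hyperbolic space and the manifold of positive definite matrices. Table~\ref{tab} summarizes the main bounds.

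\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Space & $\SAT_k$ & $\XOR_k$ & $\PAR$\\ \hline
Fixed K-convex Banach space & $n^{-k/s_X+o(1)}$ & $n^{-k/s_X+o(1)}$ & $2^{-\Omega(n)}$\\ \hline
Best Hadamard manifold & $\Theta(n^{-k/2})$ & $\Theta(n^{-k/2})$ & $O(2^{-n/2})$\\ \hline
Best Hadamard space & $\Omega(n^{-(k-1)/2-1/k})$ & $\Omega(1/n)$ & $\Theta(1/n)$\\ \hline
\end{tabular}
\caption{The best gap when the dimension is unrestricted. In the first row $X$ is infinite-dimensional and $s_X\in[2,\infty)$ is the infimum of its cotypes.}\label{tab}
\end{table}

\subsection{Normed spaces and manifolds}

Our first result shows that in Euclidean space the dimension in \eqref{eq:fgv} is irrelevant, and that smooth nonpositive curvature does not help either.

\begin{theorem}\label{thm:manifold}
If $X$ is a Hilbert space or a Hadamard manifold of any dimension, then
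\[
\gap_X(\SAT_k)\le\gap_X(\XOR_k)\le\tbinom nk^{-1/2},\qquad
\gap_X(\PAR)\le(2^n-1)^{-1/2}.
\]
For $X=\ell_2^d$ with $d\ge n^k$ we have $\gap_X(\SAT_k)=\Omega(n^{-k/2})$.
\end{theorem}

The dimension does matter when $p$ is close to $1$. In particular, \eqref{eq:fgv} is essentially tight at $p=1$.

\begin{theorem}\label{thm:lp}
Let $p\in[1,2]$, $1/p+1/q=1$ and $d\ge n^{9k}$. In $\ell_p^d$, the best gaps for $\SAT_k$ and $\XOR_k$ are both $\Theta\big((\min\{q,\ln d,n\}/n)^{k/2}\big)$, with constants depending only on $k$.
\end{theorem}

For general norms there is a dichotomy. K-convexity and cotype are recalled in Section~\ref{sec:banach}. Every uniformly convex Banach space is K-convex.

\begin{theorem}\label{thm:banach}
Fix an infinite-dimensional Banach space $X$. If $X$ is not K-convex, the best gaps for $\SAT_k$ and $\XOR_k$ are $\Theta(1)$. If $X$ is K-convex, they are $n^{-k/s_X+o(1)}$, and $\gap_X(\PAR)\le2^{-\Omega(n)}$.
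\end{theorem}

\subsection{Singular spaces of nonpositive curvature}

These results suggest that quadratic uniform convexity always forces the exponent $k/2$. Our main theorem shows that it does not.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Each of $\XOR_k$ and $\PAR$ has a relaxation with gap at least $1/(n+1)$ in a Hadamard space of dimension at most $n+1$.
\item $\SAT_k$ has a relaxation with gap $\Omega(n^{-(k-1)/2-1/k})$ in a Hadamard space of dimension $O(n^{k-1+1/k})$.
\item For each fixed $\eta\in(0,1/2)$, $\PAR$ has a relaxation in a Hadamard space that tolerates noise $\eta$ and has gap at least $2^{-H(\eta)n/2}/n^{O(1)}$. Here $H(\eta)<1$ is the binary entropy.
\item In every Hadamard space $X$, $\gap_X(\PAR)\le(4+o(1))/n$ and $\gap_X(\XOR_k)=O(n^{-1/2})$, uniformly in $X$.
\end{enumerate}
\end{theorem}

For $3$-SAT, part 2 gives gap $\Omega(n^{-4/3})$ in dimension $O(n^{7/3})$. The same gap needs dimension $2^{\Omega(n^{1/9})}$ in $\ell_1$ and is impossible in $\ell_2$. Parts 1 and 4 determine the optimum for $\PAR$ within a factor $4+o(1)$. We do not determine the optimal exponents for $\SAT_k$ and $\XOR_k$ in Hadamard spaces.

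Our spaces are glued from copies of $\R^r$, one for each basis of $\F_2^r$. On each copy the relaxed constraints are maxima of linear functions, and passing between copies amounts to a change of basis. This lets a convex program express linear algebra modulo $2$, which SQ algorithms cannot simulate.

\subsection{Application to mean estimation}

In every Hadamard space, $O(1/\eps^2)$ samples suffice to estimate the barycenter of a distribution on a unit ball within distance $\eps$ \cite{Stu03}. In $\ell_2^d$ this can also be done with $2d$ queries of tolerance $\Omega(\eps)$ \cite{FGV17}. Section~\ref{sec:mean} shows that the second statement has no analogue for Hadamard spaces. The SQ complexity can be exponential in the dimension. Even in dimension three and at constant accuracy, it is not bounded by any constant.

\subsection{Related work}

The closest results are the lower bounds for relaxations in \cite{FGV17,FPV18}. They require an SQ algorithm for the geometry in question. Li, Nikolov, Razenshteyn and Waingarten \cite{LNRW19} extended such algorithms to symmetric norms and proved obstructions for Schatten norms. Our bounds use no algorithm. For linear functions on Hilbert space, Theorem~\ref{thm:manifold} is the familiar spectral bound on margins (cf.~\cite{For02}). Theorem~\ref{thm:banach} is a short deduction from deep theorems of Pisier \cite{Pis82}, Maurey and Pisier \cite{MP76}, and Bourgain \cite{Bou82}.

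The spaces in Theorem~\ref{thm:main} are products of Euclidean spaces and cones over Tits buildings. The convex functions we use on them are classical in the study of semistability \cite{Kem78,Cor20}. They are also Lov\'asz extensions of submodular functions on subspace lattices, which Hamada and Hirai \cite{HH21} minimize to compute noncommutative rank. It is known that spectral inequalities for Hilbert space can fail in singular Hadamard spaces \cite{IN05,MN15}. We are not aware of earlier work relating these spaces to relaxations of random constraints or to statistical queries.

Our passage from equations to clauses uses Feige's XOR principle \cite{Fei02}. Feige, Kim and Ofek \cite{FKO06} combined that principle with linear algebra modulo $2$ to obtain witnesses of unsatisfiability. The hard distributions in Section~\ref{sec:mean} are close to Feldman's example of lines in a finite plane \cite{Fel17}.

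\section{Preliminaries}

Assignments are vectors $z\in\F_2^n$. For $S\subseteq[n]$ let $\chi_S(z)\doteq(-1)^{\sum_{i\in S}z_i}$. For a vector-valued map $z\mapsto u_z$ let $\hat u(S)\doteq\E_z[\chi_S(z)u_z]$. Expectations over assignments and constraints are uniform unless stated otherwise. The equation $\sum_{i\in S}z_i=\beta$ is denoted by $(S,\beta)$. A clause is specified by a $k$-set $S$ and the unique pattern $c\in\F_2^S$ that falsifies it. Expanding $\prod_{i\in S}(1+(-1)^{z_i+c_i})$ gives
\begin{equation}\label{eq:clause}
\sum_{T\subseteq S}\chi_T(c)\chi_T(z)=0\qquad\text{whenever $z$ satisfies the clause.}
\end{equation}

\paragraph{Hadamard spaces:}
A complete geodesic metric space is Hadamard if, for every point $o$ and every geodesic $(x_t)_{t\in[0,1]}$,
\[
\dist(x_t,o)^2\le(1-t)\dist(x_0,o)^2+t\dist(x_1,o)^2-t(1-t)\dist(x_0,x_1)^2 .
\]
Geodesics are then unique, and convexity of sets and functions is defined along them. The $\ell_2$-product of finitely many Hadamard spaces is Hadamard. We use three standard facts, for which see Sturm \cite{Stu03}.
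\begin{enumerate}
\item[(H1)] Let $f$ be convex and Lipschitz on a nonempty closed convex set, and let $\lambda>0$. Then $G=f+\lambda\dist(\cdot,o)^2$ has a unique minimizer $x^*$ on that set, and $G(x)\ge G(x^*)+\lambda\dist(x,x^*)^2$ there.
\item[(H2)] A finitely supported random point $\mathbf x$ has a unique \emph{barycenter} $b$, which minimizes $\E\dist(\cdot,\mathbf x)^2$. It lies in every closed convex set containing the support. For continuous convex $f$ on such a set, $f(b)\le\E f(\mathbf x)$.
\item[(H3)] Given independent copies $\mathbf x_1,\mathbf x_2,\dots$ of $\mathbf x$, let $\bar{\mathbf x}_1=\mathbf x_1$, and let $\bar{\mathbf x}_j$ be the point a fraction $1/j$ of the way from $\bar{\mathbf x}_{j-1}$ to $\mathbf x_j$. This \emph{inductive mean} satisfies $\E\dist(\bar{\mathbf x}_m,b)^2\le\E\dist(\mathbf x,b)^2/m$.
\end{enumerate}
If $\mathbf x$ lies in a ball of radius $1$, then $\E\dist(\mathbf x,b)^2\le1$ by the definition of $b$.

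On a Hadamard manifold, let $\log_o$ be the inverse of the exponential map at $o$, so that $\|\log_ox\|=\dist(o,x)$. The function $\frac12\E\dist(\cdot,\mathbf x)^2$ is $1$-strongly convex and has gradient $-\E\log_o\mathbf x$ at $o$. Hence
\begin{equation}\label{eq:log}
\E\log_b\mathbf x=0,\qquad \dist(o,b)\le\|\E\log_o\mathbf x\|\quad\text{for every }o.
\end{equation}
In a normed space, ``barycenter'' means the ordinary mean.

\paragraph{Relaxations:}
For $\eta=0$ and $X=\ell_p^d$, the following is the notion considered in \cite[Section 1.5.1]{FGV17}, with formulas viewed as distributions over clauses.

\begin{definition}\label{def:relax}
Let $X$ be a normed space or a Hadamard space. A \emph{relaxation} of a constraint family $\C$ in $X$ \emph{tolerating noise $\eta$} consists of a nonempty closed convex set $\K$ inside a ball of radius $1$ and convex $1$-Lipschitz functions $f_C:\K\to\R$, $C\in\C$, with the following property. For every distribution $D$ on $\C$ under which some fixed assignment violates the random constraint with probability at most $\eta$,
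\[
\inf_{x\in\K}\E_{C\sim D}f_C(x)\le0 .
\]
Its \emph{gap} is $\inf_{x\in\K}\E_Cf_C(x)$. Unless noise is mentioned, $\eta=0$. The supremum of the gaps of relaxations of $\C$ in $X$ is $\gap_X(\C)$.
\end{definition}

Upper bounds on the gap for $\eta=0$ hold for every $\eta$. We also have
\begin{equation}\label{eq:satxor}
\gap_X(\SAT_k)\le\gap_X(\XOR_k).
\end{equation}
Indeed, given a relaxation of $\SAT_k$, map each equation to the average of the functions of the $2^{k-1}$ clauses it implies. Each clause is used exactly once, so the gap is unchanged.

To verify the definition for $\eta=0$, it is enough to find points $x_z\in\K$ with $f_C(x_z)\le0$ whenever $z$ satisfies $C$. Up to an arbitrarily small loss, such points always exist.

\begin{lemma}\label{lem:normal}
Let $\C$ be one of our three families and let $\eps<\gap_X(\C)$. There is a relaxation with gap at least $\eps$ and $0\le f_C\le2$, together with points $x_z\in\K$ such that $f_C(x_z)=0$ whenever $z$ satisfies $C$.
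\end{lemma}
\begin{proof}
Take a relaxation with gap at least $\eps+\delta$ for some $\delta>0$. Fix $z$ and index coordinates by the constraints it satisfies. The set of vectors that dominate $(f_C(x))_C$ for some $x\in\K$ is convex, by convexity along geodesics. Suppose it contains no vector with all entries below $\delta$. Then a separating hyperplane gives a distribution $D$ on these constraints with $\E_Df_C\ge\delta$ throughout $\K$, a contradiction. So some $x_z$ has $f_C(x_z)<\delta$ for all of them.

Replace each $f_C$ by $\max\{f_C-\delta,0\}$. The gap remains at least $\eps$. Each new function vanishes somewhere on $\K$, which has diameter at most $2$, so it is at most $2$.
\end{proof}

\paragraph{Statistical queries:}
Given a function $\phi$ with values in $[-1,1]$, the oracle $\STAT(\tau)$ returns its expectation under the input distribution, with an arbitrary error of magnitude at most $\tau$.

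\section{Normed Spaces and Manifolds}

\subsection{Two general bounds}

We start with an upper bound. A constraint's function vanishes at the barycenter of its solutions, so the gap is small if conditioning on one constraint barely moves the barycenter.

\begin{lemma}\label{lem:fourier}
Let $\C$ consist of the equations $(S,\beta)$ with $S\in\mathcal S$ and $\beta\in\F_2$, where $\mathcal S$ is a family of nonempty sets.
\begin{enumerate}
\item If $X$ is normed, then $\gap_X(\C)\le\sup\E_{S\in\mathcal S}\|\hat x(S)\|$, where the supremum is over maps $z\mapsto x_z$ into the unit ball.
\item If $X$ is a Hilbert space or a Hadamard manifold, then $\gap_X(\C)\le|\mathcal S|^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\eps$, $f_C$ and $x_z$ as in Lemma~\ref{lem:normal}. Let $b$ be the barycenter of $x_z$ for uniform $z$, and let $b_C$ be its barycenter conditioned on $z$ satisfying $C$. Both lie in $\K$, and $f_C(b_C)=0$ by Jensen's inequality. Thus
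\[
\eps\le\E_Cf_C(b)\le\E_C\dist(b,b_C).
\]
For $C=(S,\beta)$ the conditional distribution of $z$ has density $1+(-1)^\beta\chi_S$. In a normed space this gives $b_C-b=\pm\hat x(S)$. Translating the ball to the origin proves part 1.

On a manifold put $u_z\doteq\log_bx_z$; in a Hilbert space put $u_z\doteq x_z-b$. By \eqref{eq:log}, $\E u_z=0$ and $\dist(b,b_C)\le\|\hat u(S)\|$. Parseval's identity gives $\sum_S\|\hat u(S)\|^2=\E\dist(x_z,b)^2\le1$. Part 2 follows by Cauchy--Schwarz.
\end{proof}

Conversely, points from which the low-degree characters can be read linearly give a relaxation.

\begin{lemma}\label{lem:moments}
Let $x_z$ be points in the unit ball of a normed space $X$. Suppose there are linear functionals $\Lambda_T$, $1\le|T|\le k$, of norm at most $A$, such that $|\Lambda_T(x_z)-\chi_T(z)|\le2^{-k-1}$ for all $z$ and $T$. Then $\gap_X(\SAT_k)\ge2^{-k-1}/A$.
\end{lemma}
\begin{proof}
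Let $\K$ be the unit ball, and map the clause $(S,c)$ to
\[
f_C\doteq\frac1{2^kA}\Big(\frac12+\sum_{\emptyset\ne T\subseteq S}\chi_T(c)\Lambda_T\Big).
\]
This function is $1$-Lipschitz. By \eqref{eq:clause}, it is nonpositive at $x_z$ when $z$ satisfies $C$. Averaging over $c$ leaves the constant $2^{-k-1}/A$.
\end{proof}

We record two cases in which the characters are reproduced exactly.
\begin{enumerate}
\item[(a)] In $\ell_s^d$ with $d\ge n^k$, take $x_z=n^{-k/s}(\chi_T(z))_{1\le|T|\le k}$, padded with zeros. Scaled coordinate functionals give $A=n^{k/s}$.
\item[(b)] In $\ell_1^{2^n}$, take $x_z=e_z$ and define $\Lambda_T(e_z)=\chi_T(z)$. This gives $A=1$.
\end{enumerate}
Theorem~\ref{thm:manifold} follows from \eqref{eq:satxor}, Lemma~\ref{lem:fourier} and case (a) with $s=2$.

\subsection{The spaces $\ell_p^d$ for $p\in[1,2]$}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By \eqref{eq:satxor} it suffices to prove the upper bound for $\XOR_k$ and the lower bound for $\SAT_k$.

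\smallskip\noindent\textbf{Upper bound.}
For $1<p\le2$ and real-valued $h$, the hypercontractive inequality \cite{Bon70} gives $(\sum_{|S|=k}\hat h(S)^2)^{1/2}\le(q-1)^{k/2}(\E|h|^p)^{1/p}$. Apply it to each coordinate of a map $x$ into the unit ball. By Minkowski's inequality,
\[
\Big(\sum_{|S|=k}\|\hat x(S)\|_p^2\Big)^{1/2}
\le\Big(\sum_{j=1}^d\Big(\sum_{|S|=k}\hat x(S)_j^2\Big)^{p/2}\Big)^{1/p}\le q^{k/2}.
\]
Lemma~\ref{lem:fourier} now bounds the gap by $O((q/n)^{k/2})$. If $q>\ln d$, we instead use the norm whose conjugate exponent is $\ln d$, which is within a factor $e$ of $\|\cdot\|_p$. Finally, the same lemma always bounds the gap by $1$.

\smallskip\noindent\textbf{Lower bound.}
Let $\rho^2\doteq\min\{q,\ln d,n\}/(16n)$ and $h_z(y)\doteq\prod_{i=1}^n(1+\rho(-1)^{z_i+y_i})$. For uniform $y\in\F_2^n$,
\[
\E_y[h_z\chi_T]=\rho^{|T|}\chi_T(z),\qquad
\E_yh_z^2\le e^{\rho^2n}\le d^{1/16},\qquad
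\E_yh_z^p\le(\E_yh_z^2)^{p-1}\le e^{1/8}.
\]
The last bound uses Jensen's inequality under the density $h_z$. The truncation $h'_z\doteq\min\{h_z,d^{1/8}\}$ satisfies $\E_y|h_z-h'_z|\le d^{-1/16}$.

Draw $y^1,\dots,y^d$ independently. By Hoeffding's inequality, the empirical mean of any one of the functions $h'_z\chi_T$ or $(h'_z)^p$ is within $d^{-1/16}$ of its expectation, except with probability $2\exp(-d^{3/8}/2)$. There are at most $2^n(n^k+1)$ such functions with $1\le|T|\le k$, so some sample works for all of them. For this sample put
\[
x_z\doteq\frac{(h'_z(y^j))_{j\le d}}{2d^{1/p}},\qquad
\Lambda_T(x)\doteq\frac{2}{\rho^{|T|}d^{1/q}}\sum_{j=1}^d\chi_T(y^j)x_j .
\]
Then $\|x_z\|_p\le1$ and $\|\Lambda_T\|\le2\rho^{-k}$. Since $\rho^{-2}\le8n$ and $d\ge n^{9k}$,
\[
|\Lambda_T(x_z)-\chi_T(z)|\le2\rho^{-k}d^{-1/16}=o(1).
\]
Lemma~\ref{lem:moments} gives a gap of at least $2^{-k-2}\rho^k$.
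\end{proof}

\subsection{General Banach spaces}\label{sec:banach}

A Banach space $X$ has \emph{cotype} $s\ge2$ if $(\sum_i\|v_i\|^s)^{1/s}\le A(\E_z\|\sum_i(-1)^{z_i}v_i\|^2)^{1/2}$ for some constant $A$ and all finite sequences $(v_i)$. It is \emph{K-convex} if the projections $u\mapsto\sum_i\hat u(\{i\})\chi_{\{i\}}$ are bounded on $L_2(\F_2^n;X)$, uniformly in $n$. We use the following theorems about infinite-dimensional $X$.
\begin{itemize}
\item $X$ fails to be K-convex if and only if it contains a $2$-isomorphic copy of $\ell_1^d$ for every $d$ \cite{Pis82}.
\item If $X$ is K-convex, then $s_X<\infty$, and $X$ contains a $2$-isomorphic copy of $\ell_{s_X}^d$ for every $d$ \cite{MP76}.
\item If $X$ is K-convex, there are finite $t$ and $A$ such that $(\sum_S\|\hat u(S)\|^t)^{1/t}\le A\max_z\|u_z\|$ for all $n$ and all $u:\F_2^n\to X$ \cite{Bou82}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
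The lower bounds follow from cases (a) and (b) of Lemma~\ref{lem:moments}. Passing to an isomorphic copy and extending the functionals by Hahn--Banach costs a factor $2$. The gap is always at most $1$, so it remains to prove the upper bounds for K-convex $X$.

Fix $s>s_X$. Combining cotype $s$ with K-convexity gives a constant $A$ such that
\[
\sum_i\|\hat u(\{i\})\|^s\le A^s\E_z\|u_z\|^s
\]
for every $X$-valued $u$. Let $x$ map into the unit ball, and partition the variables into $k$ parts. Apply this inequality in the first part with the other variables fixed, and average over those variables. Apply it in the second part to each of the resulting coefficient functions, and continue. We obtain $\sum_S\|\hat x(S)\|^s\le A^{ks}$, where $S$ ranges over sets with exactly one element in each part.

A given $k$-set has this property with probability $k!/k^k\ge e^{-k}$ under a random partition. Therefore $\sum_{|S|=k}\|\hat x(S)\|^s\le e^kA^{ks}$. By Lemma~\ref{lem:fourier} and H\"older's inequality, $\gap_X(\XOR_k)=O(n^{-k/s})$, with a constant depending on $X$ and $s$. This holds for every $s>s_X$, as required. In the same way, Bourgain's inequality gives $\gap_X(\PAR)=O(2^{-n/t})$.
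\end{proof}

\section{Hadamard Spaces}

The proof for manifolds used the fact that the tangent space at the barycenter is Euclidean. We now work in spaces where this fails.

\subsection{Weighted flags}

Let $W$ be a vector space of dimension $r\ge2$ over a finite field. A basis $e_1,\dots,e_r$ and real weights $x_1,\dots,x_r$ define a decreasing family of subspaces
\[
x^t\doteq\mathrm{span}\{e_i:x_i\ge t\},\qquad t\in\R .
\]
We call such a family a \emph{weighted flag}, and let $\Fl(W)$ be the set of all of them. The flags arising from one basis form an \emph{apartment}, which we identify with $\R^r$.

We use the following classical facts. Any two weighted flags lie in a common apartment, and their Euclidean distance is the same in all such apartments. With this distance, $\Fl(W)$ is an $r$-dimensional Hadamard space. (It is the product of $\R$ with the cone over the spherical building of $W$; see \cite[II.3.14 and II.10A.4]{BH99} and \cite{Cor20}.) In particular, geodesics are straight segments in apartments.

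For a nonzero $v\in W$, let $[v]$ be the flag with weight $1$ on $v$ and weight $0$ on the rest of a basis containing $v$. It depends only on the line through $v$, and has distance $1$ from the flag $0$ whose weights all vanish. For a subspace $V$ of dimension $\theta r$, define
\begin{equation}\label{eq:h}
h_V(x)\doteq\int_{-\infty}^{\infty}\big(\theta\dim x^t-\dim(V\cap x^t)\big)\,dt .
\end{equation}
The integrand vanishes for large $|t|$. Multiplying all weights by $a>0$ multiplies $h_V$ by $a$, and
\begin{equation}\label{eq:hline}
h_V([v])=\theta-\ind{v\in V}.
\end{equation}

\begin{lemma}\label{lem:h}
The function $h_V$ is convex and $\sqrt{r\theta(1-\theta)}$-Lipschitz on $\Fl(W)$.
\end{lemma}
\begin{proof}
It suffices to check both claims on each apartment. Fix a basis. Let $\mathcal I$ consist of the sets $I\subseteq[r]$ for which projection of $V$ onto the coordinates in $I$ is a bijection. These sets have size $\theta r$. For each of them and every $t$, injectivity gives
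\[
\dim(V\cap x^t)\le|\{i\in I:x_i\ge t\}| .
\]
Given $x$, order the coordinates by increasing weight and take a basis of $V$ in echelon form. Its pivot positions form a set $I\in\mathcal I$. A vector with pivot $i$ lies in $x^t$ whenever $x_i\ge t$, so this $I$ gives equality for all $t$. Integrating,
\[
h_V(x)=\max_{I\in\mathcal I}\Big(\theta\sum_{i=1}^rx_i-\sum_{i\in I}x_i\Big).
\]
Each of these linear functions has Euclidean norm $\sqrt{r\theta(1-\theta)}$.
\end{proof}

\begin{definition}
A \emph{balanced representation} of $\C$ with parameters $(r,\theta)$ consists of an $r$-dimensional space $W$ over a finite field, nonzero vectors $v_z\in W$, and subspaces $V_C$ of dimension $\theta r$, such that
\begin{enumerate}
\item $v_z\in V_C$ whenever $z$ satisfies $C$;
\item $\E_C\dim(U\cap V_C)\le\theta\dim U$ for every subspace $U\subseteq W$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rep}
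For a balanced representation, the functions $g_C\doteq h_{V_C}$ satisfy
\begin{equation}\label{eq:g}
g_C([v_z])\le\ind{z\text{ violates }C}-(1-\theta),\qquad
\E_Cg_C(x)\ge0\quad\text{for all }x\in\Fl(W).
\end{equation}
Consequently, $\C$ has a relaxation in $\Fl(W)$ that tolerates noise $\eta$ and has gap at least $(1-\theta-\eta)/L$, where $L\doteq\sqrt{r\theta(1-\theta)}$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:hline}. For the second, apply condition 2 to each $U=x^t$ in \eqref{eq:h}. For the relaxation, let $\K$ be the unit ball around $0$ and put $f_C\doteq(g_C+1-\theta-\eta)/L$. These functions are convex and $1$-Lipschitz by Lemma~\ref{lem:h}. If $z$ violates $C\sim D$ with probability at most $\eta$, then $\E_Df_C([v_z])\le0$.
\end{proof}

\subsection{Linear equations}

Call a family of equations $(S,\beta)$, $S\neq\emptyset$, \emph{symmetric} if it is closed under changing $\beta$ and some group of invertible affine maps of $\F_2^n$ permutes it transitively. The family $\XOR_k$ is symmetric under translations and permutations of the variables. The family $\PAR$ is symmetric under the full affine group.

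\begin{lemma}\label{lem:equations}
A symmetric family of equations on $n$ variables has a balanced representation with $r\le n+1$ and $\theta=1-1/r$.
\end{lemma}
\begin{proof}
Identify $C=(S,\beta)$ with the affine function $a_C(z)=\sum_{i\in S}z_i+\beta$. Let $P$ be the span of these functions, $r\doteq\dim P$, and $W\doteq P^*$. Let $v_z$ be evaluation at $z$. It is nonzero because $P$ contains the constant $1$. Let $V_C$ be the hyperplane of functionals vanishing on $a_C$. Condition 1 is immediate.

For every subspace $Q\subseteq P$ we have $\Pr_C[a_C\in Q]\le\dim Q/r$. To see this, choose a basis of $P$ from among the $a_C$ and apply a random element of the group. Each of the $r$ resulting functions is uniformly distributed in the family, and at most $\dim Q$ of them lie in $Q$. Taking $Q$ to be the annihilator $U^\perp$ gives
\[
\E_C\dim(U\cap V_C)=\dim U-1+\Pr_C[a_C\in U^\perp]
\le\dim U-1+\frac{r-\dim U}{r}=\theta\dim U .\qedhere
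\]
\end{proof}

Here $L\le1$ and $1-\theta\ge1/(n+1)$, so Lemma~\ref{lem:rep} proves part 1 of Theorem~\ref{thm:main}.

\subsection{Clauses}

On the solutions of a clause, identity \eqref{eq:clause} expresses the character of degree $k$ through characters of lower degree. We represent the lower degrees in Euclidean space, at a cost of $n^{(k-1)/2}$ in the gap, and the top degree by flags. A single flag space would cost a further factor $n$. Using many small flag spaces reduces this factor to $n^{1/k}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\ell\doteq\lceil n^{1/k}\rceil$, and choose $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ variables. For each set $J$ of $k$ blocks, let $\C_J$ be the family of equations with exactly one variable in each block of $J$ and no others. This is a symmetric family on $k\ell$ variables. Lemma~\ref{lem:equations} gives a space $W_J$, vectors $v_{z,J}$, and $1$-Lipschitz convex functions $g_E$, $E\in\C_J$, satisfying \eqref{eq:g}. The dimension $r\le k\ell+1$ is the same for all $J$.

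There are at most $(n/\ell)^k\le n^{k-1}$ sets $J$. The family $\mathcal T$ of nonempty subsets of $[n]$ with fewer than $k$ elements also has size at most $n^{k-1}$. Hence the Hadamard space
\[
X\doteq\R^{\mathcal T}\times\prod_J\Fl(W_J)
\]
has dimension $O(n^{k-1+1/k})$. Let $\K$ be its unit ball around the origin. With $a\doteq(2n^{k-1})^{-1/2}$, this ball contains the points
\[
x_z\doteq\big((a\chi_T(z))_{T\in\mathcal T},\ (a[v_{z,J}])_J\big).
\]

Call a clause $C=(S,c)$ \emph{spread} if its variables lie in $k$ distinct blocks. Let $J(C)$ be the set of those blocks, and let $E(C)\in\C_{J(C)}$ be the equation $\sum_{i\in S}(z_i+c_i)=1$. For a spread clause define
\[
f_C\big(u,(y_J)_J\big)\doteq2^{-k}\Big(g_{E(C)}(y_{J(C)})+\frac12\sum_{\emptyset\ne T\subsetneq S}\chi_T(c)u_T+\frac ar\Big).
\]
For other clauses let $f_C\doteq0$. All these functions are convex and $1$-Lipschitz.

The indicator that $z$ violates $E(C)$ is $(1+\chi_S(c)\chi_S(z))/2$. So if $z$ satisfies a spread clause $C$, then \eqref{eq:g} and \eqref{eq:clause} give
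\[
f_C(x_z)\le2^{-k}\cdot\frac a2\sum_{T\subseteq S}\chi_T(c)\chi_T(z)=0 .
\]
Thus we have a relaxation.

To bound its gap, average over the clauses with a given $J(C)=J$. The Euclidean terms cancel because $c$ is uniform. The equation $E(C)$ is uniform in $\C_J$, so the flag term has nonnegative mean by \eqref{eq:g}. A $1-o(1)$ fraction of all clauses are spread. The gap is therefore at least $(1-o(1))2^{-k}a/r=\Omega(n^{-(k-1)/2-1/k})$.
\end{proof}

\subsection{Noisy equations}

The representation in Lemma~\ref{lem:equations} tolerates only noise of order $1/n$. To tolerate constant noise we replace affine functions by polynomials. Let $P_j$ be the space of functions $\F_2^n\to\F_2$ of degree at most $j$, with $P_{-1}=\{0\}$. We use the classical fact that these Reed--Muller codes are the only linear spaces of functions $\F_2^n\to\F_2$ that are invariant under all invertible affine substitutions (see \cite{AK98}).

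\begin{lemma}\label{lem:rm}
Let $1\le t<n$, and let $\mathbf I$ be uniform among the subsets of $[n]$ of size at most $t$. Then $\PAR$ has a balanced representation with $r=\sum_{j\le t}\binom nj$ and $\theta=1-\E|\mathbf I|/n$.
\end{lemma}
\begin{proof}
Let $W\doteq P_t^*$, let $v_z$ be evaluation at $z$, and let $V_C$ be the span of the $v_z$ over the solutions $z$ of $C$. The affine group acts on $W$ and permutes the $V_C$ transitively. Let $(e_I)_{|I|\le t}$ be the basis dual to the multilinear monomials. For the equation $z_1=0$ we have $V_C=\mathrm{span}\{e_I:1\notin I\}$. Hence every $V_C$ has dimension $r\Pr[1\notin\mathbf I]=\theta r$.

We must show that $\varphi(U)\doteq\E_C\dim(U\cap V_C)-\theta\dim U$ is never positive. Since $(U+U')\cap V$ contains $(U\cap V)+(U'\cap V)$, we have
\[
\varphi(U+U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U').
\]
A sum of maximizers of $\varphi$ is therefore a maximizer. The sum $U$ of all maximizers is invariant under the affine group, so its annihilator is $P_j$ for some $-1\le j\le t$. That is, $U=\mathrm{span}\{e_I:|I|>j\}$. If $U=\{0\}$ then $\varphi(U)=0$. Otherwise, by invariance, every $C$ satisfies
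\[
\frac{\dim(U\cap V_C)}{\dim U}=1-\frac{\E\big[\,|\mathbf I|\ \big|\ |\mathbf I|>j\,\big]}{n}\le\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Fix $\eta'\in(\eta,1/2)$ and let $\gamma\doteq\eta'/(1-\eta')<1$. For $1\le j\le\eta'n$ we have $\binom n{j-1}\le\gamma\binom nj$. So for $t\le\eta'n$,
\[
t-\E|\mathbf I|\le\sum_{i\ge1}i\gamma^i\doteq c_\eta .
\]
Take $t\doteq\lceil\eta n+c_\eta+1\rceil$, which is at most $\eta'n$ for large $n$. Then $1-\theta-\eta\ge1/n$ and $r\le n^{O(1)}2^{H(\eta)n}$. Lemma~\ref{lem:rep} gives a gap of at least $1/(n\sqrt r)$.
\end{proof}

\subsection{Upper bounds in every Hadamard space}

Parseval's identity is no longer available, but averaging still reduces variance. We use this twice: for assignments through (H3), and for constraints through the following form of the stability argument of Bousquet and Elisseeff \cite{BE02}.

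\begin{lemma}\label{lem:stability}
Consider a relaxation in a Hadamard space with gap at least $\eps$. Fix $b\in\K$ and $\lambda>0$, and define
\[
R(C_1,\dots,C_m)\doteq\min_{x\in\K}\Big\{\frac1m\sum_{i=1}^mf_{C_i}(x)+\lambda\dist(x,b)^2\Big\}.
\]
For independent uniform constraints, $\E R\ge\eps-1/(\lambda m)$.
\end{lemma}
\begin{proof}
Let $x$ be the minimizer, and let $x'$ be the minimizer after $C_i$ is replaced by an independent copy. Adding the inequalities (H1) for the two objectives gives $2\lambda\dist(x,x')^2\le\frac2m\dist(x,x')$. Hence $\dist(x,x')\le1/(\lambda m)$. Since $x'$ is independent of $C_i$, we have $\E f_{C_i}(x')\ge\eps$, and so $\E f_{C_i}(x)\ge\eps-1/(\lambda m)$. Average over $i$ and note that the regularizer is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
Take $\eps$, $f_C$ and $x_z$ as in Lemma~\ref{lem:normal}, and let $b$ be the barycenter of the points $x_z$. For every $\lambda$ we have $0\le R\le2$.

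\smallskip\noindent\textbf{The family $\PAR$.}
Let $m\doteq\lfloor n/2-\log_2n\rfloor$. We construct $m$ equations and $m$ assignments that satisfy all of them, such that each list by itself is nearly independent and uniform.

Choose independent uniform nonempty sets $S_1,\dots,S_m$ and a uniform assignment $z^1$. Let $C_i$ be the equation on $S_i$ satisfied by $z^1$. Then choose $z^2,\dots,z^m$ independently and uniformly among the solutions of the system.

The indicator vectors of the $S_i$ are linearly independent except with probability at most $2^{m-n}$. When they are, the right-hand sides are independent and uniform. The differences $z^j-z^1$ are drawn from a space of dimension at least $n-m$, so the assignments are affinely independent except with probability at most $2^{2m-n}\le n^{-2}$. Their joint law is invariant under the affine group. Conditioned on affine independence, it is therefore uniform on such tuples. The same statements hold for $m$ independent uniform assignments. Thus each list is within total variation distance $n^{-2}$ of an independent uniform list.

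Let $\bar x$ be the inductive mean of $x_{z^1},\dots,x_{z^m}$. By convexity, every $f_{C_i}$ vanishes at $\bar x$. With $\lambda=1$ this gives $R\le\dist(\bar x,b)^2\le4$. The quantity $R$ depends only on the equations, and $\bar x$ only on the assignments. Lemma~\ref{lem:stability} and (H3) now yield
\[
\eps-\frac1m-\frac2{n^2}\ \le\ \E R\ \le\ \E\dist(\bar x,b)^2\ \le\ \frac1m+\frac4{n^2}.
\]
Hence $\eps\le(4+o(1))/n$.

\smallskip\noindent\textbf{The family $\XOR_k$.}
Draw $m=\lfloor cn\rfloor$ independent equations, where $c\le1/k$ is a small constant. If they are unsatisfiable, some $j\ge2$ of their left-hand sides sum to zero, and these involve at most $kj/2$ variables. By a union bound over the equations and the variables, this has probability at most
\[
\sum_{j=2}^m\binom mj\Big(\frac{ekj}{2n}\Big)^{kj/2}
\le\sum_{j=2}^m\Big(\frac12\sqrt{j/n}\Big)^j=O(1/n),
\]
where we used $k\ge3$ and took $c$ small enough. If some $z$ satisfies the equations, evaluating at $x_z$ gives $R\le4\lambda$. Lemma~\ref{lem:stability} with $\lambda=m^{-1/2}$ gives $\eps\le5/\sqrt m+O(1/n)$.
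\end{proof}

\section{Application to Mean Estimation}\label{sec:mean}

Consider the following task, which is no harder than estimating the barycenter within $\eps/3$. We are given a point $o$ and access to a finitely supported distribution on the unit ball around $o$. We must decide whether its barycenter equals $o$ or is at distance at least $\eps$ from $o$.

By (H3), $O(1/\eps^2)$ samples suffice in every Hadamard space. On a $d$-dimensional Hadamard manifold, \eqref{eq:log} reduces the task to Euclidean mean estimation for $\log_o\mathbf x$. By \cite[Section 3.1.1]{FGV17}, it then takes $2d$ queries to $\STAT(\Omega(\eps))$. Flag spaces behave very differently.

\begin{theorem}\label{thm:mean}
Let $\F$ be a finite field, $r\ge3$ and $\eps=1/\sqrt{2r}$. There is a point $o\in\Fl(\F^r)$ such that every randomized algorithm solving this task with probability $2/3$ makes at least $\tau^2|\F|^{\lceil r/2\rceil-1}/3$ queries to $\STAT(\tau)$.
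\end{theorem}
\begin{proof}
Let $W\doteq\F^r$. For a nonzero subspace $V$, let $D_V$ be the uniform distribution on $\{[v]:0\ne v\in V\}$. Let $o$ be the barycenter of $D_W$. It is fixed by all invertible linear maps, so its weights have a common value $c$. Its squared distance to every $[v]$ is $(1-c)^2+(r-1)c^2$. Thus $c=1/r$, and all the $[v]$ lie in the unit ball around $o$.

Let $V$ have dimension $s\doteq\lceil r/2\rceil$, put $\theta\doteq s/r$, and let $b_V$ be the barycenter of $D_V$. By \eqref{eq:h}, $h_V(o)=0$. By \eqref{eq:hline} and Jensen's inequality, $h_V(b_V)\le\theta-1$. Lemma~\ref{lem:h} gives
\[
\dist(o,b_V)\ge\frac{1-\theta}{\sqrt{r\theta(1-\theta)}}=\sqrt{\frac1s-\frac1r}\ge\eps .
\]
The algorithm must therefore distinguish $D_W$ from every such $D_V$.

Choose $V$ by applying a uniformly random invertible linear map to a fixed subspace. That subspace has $N\ge|\F|^{s-1}$ lines. The images of any two of them form a uniform pair of distinct lines, so the values of a fixed query $\phi$ on them have nonpositive covariance. Hence $\E_{D_V}\phi$ has mean $\E_{D_W}\phi$ and variance at most $1/N$.

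Fix the coins of the algorithm, and answer its $Q$ queries by their expectations under $D_W$. By Chebyshev's inequality, all these answers are also valid for $D_V$, except with probability at most $Q/(N\tau^2)$. Success probability $2/3$ in both cases requires $Q/(N\tau^2)\ge1/3$.
\end{proof}

For $\F=\F_2$, $O(r)$ samples suffice, but an SQ algorithm needs $2^{\Omega(r)}$ queries or tolerance $2^{-\Omega(r)}$. For $r=3$ and growing $\F$, both the dimension and the accuracy are constant while the SQ complexity is unbounded.

\section{Conclusions}

In Euclidean space the barrier \eqref{eq:fgv} holds in a form that does not involve the dimension. Among Banach spaces, the exponent of the gap is decided by K-convexity and cotype. Among Hadamard spaces, uniform convexity guarantees few samples but does not make convex optimization accessible to statistical queries. Smooth spaces obey the barrier, and singular ones can break it. We leave three questions open.
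\begin{enumerate}
\item What are the optimal exponents for $\SAT_k$ and $\XOR_k$ in Hadamard spaces? For $3$-SAT the best gap is between $\Omega(n^{-4/3})$ and $O(n^{-1/2})$.
\item Does a constant noise rate force the gap for $\PAR$ to be exponentially small in every Hadamard space?
\item Is linear algebra over finite fields essential? In particular, does a random family of constraints on $2^n$ assignments, closed under negation and of size $2^{\Theta(n)}$, have a Hadamard relaxation with gap $n^{-O(1)}$?
\end{enumerate}

\begin{thebibliography}{LNRW19}
\small
\bibitem[AK98]{AK98} E. F. Assmus and J. D. Key. Polynomial codes and finite geometries. In \emph{Handbook of Coding Theory}, vol.~II. Elsevier, 1998.
\bibitem[BE02]{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem[BH99]{BH99} M. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
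\bibitem[Bon70]{Bon70} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.
\bibitem[Bou82]{Bou82} J. Bourgain. A Hausdorff--Young inequality for B-convex Banach spaces. \emph{Pacific J. Math.}, 101, 1982.
\bibitem[Cor20]{Cor20} C. Cornut. Filtrations and buildings. \emph{Mem. Amer. Math. Soc.}, 266, 2020.
\bibitem[Fei02]{Fei02} U. Feige. Relations between average case complexity and approximation complexity. In \emph{STOC}, 2002.
\bibitem[Fel17]{Fel17} V. Feldman. A general characterization of the statistical query complexity. In \emph{COLT}, 2017.
\bibitem[FGV17]{FGV17} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017. arXiv:1512.09170.
\bibitem[FKO06]{FKO06} U. Feige, J. H. Kim and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. In \emph{FOCS}, 2006.
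\bibitem[For02]{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem[FPV18]{FPV18} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 47, 2018. arXiv:1311.4821.
\bibitem[HH21]{HH21} M. Hamada and H. Hirai. Computing the nc-rank via discrete convex optimization on CAT(0) spaces. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021.
\bibitem[IN05]{IN05} H. Izeki and S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. \emph{Geom. Dedicata}, 114, 2005.
\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.
\bibitem[Kem78]{Kem78} G. Kempf. Instability in invariant theory. \emph{Ann. of Math.}, 108, 1978.
\bibitem[LNRW19]{LNRW19} J. Li, A. Nikolov, I. Razenshteyn and E. Waingarten. On mean estimation for general norms with statistical queries. In \emph{COLT}, 2019. arXiv:1902.02459.
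\bibitem[MN15]{MN15} M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. \emph{Duke Math. J.}, 164, 2015.
\bibitem[MP76]{MP76} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.
\bibitem[Pis82]{Pis82} G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. \emph{Ann. of Math.}, 115, 1982.
\bibitem[Stu03]{Stu03} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338, 2003.
\end{thebibliography}

\end{document}
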